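# Multi-Path Utility Max-Min Fairness from Two Stale Snapshots of Independent Stationary Traffic

Claude

*Autonomous unpublished manuscript*

***Abstract*—A utility max-min fair routing depends on the current state of every flow, but in practice it is computed from past measurements. We show that two past snapshots are enough when the flows are mutually independent and stationary, with unknown statistics and arbitrary dependence in time. Each flow takes the state of every other flow from a randomly chosen snapshot, adds its own current state, and uses its part of the fair allocation for that instance. Its whole sequence of rates and routes then has exactly the distribution it would have under an instantaneous central controller. If the controller never gives a flow more than a fraction γ of a link, the expected peak utilization of the M links is at most 1 + 6√(γ ln M) + 4γ ln M. For large M and integer 1/γ, this margin is optimal up to a constant factor among exact two-snapshot schemes. When time slots are also independent, we find the optimal order of the margin for every longer history. With only one snapshot, and flows whose endpoints may change, every exact scheme can be forced to a peak utilization of Ω(γM^{1/3}).**

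## I. Introduction

Sharing a network fairly requires deciding both how much each flow may send and where its traffic goes. Chou and Lin [1] showed how to make these decisions jointly under utility max-min fairness. In their traffic engineering application the demands are not yet known when the decisions are made. They therefore compute one allocation from about two months of measurements and hold it fixed.

The natural benchmark for such a system is a controller that sees all current demands and recomputes the fair allocation instantly. Real controllers are late, and the delay matters. On a production trace, Namyar et al. [2] report a fairness loss of 20%–60% when the solver needs two five-minute windows. Each source does know its own current demand, and it could correct an old solution accordingly. However, sources that react to the same old picture may all claim the same spare capacity.

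In this paper, we ask whether historical data can give every flow exactly the service of the instantaneous controller, and how much history and spare capacity this takes. Let $M$ be the number of links. Let $\gamma\le1$ bound the fraction of a link that the controller gives to one flow, and put $u=\gamma\ln M$. Our contributions are as follows.

First, we give an algorithm that uses two snapshots and no communication about the present. For independent stationary flows, each flow's entire service history has the same law as under the controller. The expected peak utilization is at most $1+6\sqrt u+4u$, whatever the topology, the number of flows, or the shape of the utilities. The capacity bound, though not the equality of laws, extends to correlated and drifting traffic under a likelihood-ratio condition.

Second, for traffic that is also independent across time, we determine the best worst-case expected peak utilization of exact schemes with $T\ge2$ snapshots. For large $M$ and integer $1/\gamma$, it is

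$$1+\Theta(\sqrt u)\ \text{ if } u\le 1,\qquad \Theta\!\left(\frac{u}{\ln(1+\min\{T,u\})}\right)\ \text{ if } u\ge1 .$$

As $M\to\infty$ and $u\to0$, two snapshots need at most $\sqrt2+o(1)$ times the worst-case margin required with full knowledge of the traffic law.

Finally, we show that the second snapshot is necessary when the endpoints of a flow may change. With one snapshot, the peak utilization of every exact scheme can be polynomial in $M$.

Section II discusses earlier work, and Section III gives background. Section IV defines the problem, and Section V presents the algorithms. Section VI treats the application and the lower bounds, and Section VII concludes.

## II. Related Work

Utility max-min fairness is due to Cao and Zegura [3]. Joint routing and allocation was studied for weights in [4] and for general utilities in [1]. Later work developed faster solvers [2] and a distributed method for a relaxed fairness criterion [5]. These works solve a given instance. We use any such exact solver as a black box and address the fact that the instance is out of date. Herding caused by old information was analyzed for load balancing by Mitzenmacher [6].

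Oblivious routing also avoids coordination. It achieves congestion within $O(\log N)$ of optimal in undirected $N$-node networks [7], and within $O(\log^2N)$ in directed networks with independent demands of known distribution [8]. With known distributions, it is folklore that each agent can simulate the others and take its own share, after which a Chernoff bound controls the loads. Our difficulty is that all flows reuse the same two snapshots, so their estimation errors are dependent.

The closest algorithmic results concern allocation from samples. Kesselheim et al. [9] serve a request with its own part of an optimum computed on the requests seen so far. Ghuge, Singla and Wang [10] obtain nearly optimal welfare from one sample per request when capacities are large; see also [11]. Cristi and Zhang [12] reshuffle true valuations with samples to obtain an optimal prophet inequality. These algorithms are sequential, observe earlier requests, and guarantee an aggregate objective. Our flows act simultaneously, and we preserve the allocation law of every flow under a prescribed rule, without requiring independence in time.

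Our resampling is a form of bagging [13]. In learning theory, Aden-Ali et al. showed that a leave-one-out rule can have heavy tails [14] and that aggregation repairs this [15]. Our gap between one and two snapshots is analogous. Our use of Jensen's inequality follows Hoeffding's treatment of U-statistics [16]. To our knowledge, the inequality for stationary sources in Lemma 1 and the resulting thresholds are new.

## III. Background

The network is directed and has $M\ge2$ links $\ell$ with capacities $c(\ell)>0$. It is shared by commodities $C_1,\dots,C_n$, which we also call flows.

### A. Multi-Path Utility Max-Min Allocation

The *state* $x_i$ of $C_i$ consists of a source, a destination, a demand $d_i\ge0$, and a continuous strictly increasing utility $\phi_i:[0,d_i]\to[0,1]$. Each commodity has a countable set of possible states. Fixed endpoints, as in [1], are a special case. We write $(\xi,x_{-i})$ for the state vector $x$ with its $i$th entry replaced by $\xi$.

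A rate vector $r$ is *feasible* if $0\le r_i\le d_i$ for all $i$ and the rates can be routed simultaneously, over any paths, within the capacities.

***Definition** 1 (Fair allocation [1]):* A feasible $r$ is utility max-min fair if there is no feasible $r'$ and index $i$ such that $r'_i>r_i$ and $r'_k\ge r_k$ for all $k$ with $\phi_k(r_k)\le\phi_i(r_i)$.

***Definition** 2 (Controller):* A controller $A$ maps every state vector $x$ to fair rates $r_i(x)$ and a feasible routing of them. We write $A_i(x)$ for the rate and routing of $C_i$, and $A_{i\ell}(x)$ for its traffic on link $\ell$. The controller has *share* $\gamma\in(0,1]$ if $A_{i\ell}(x)\le\gamma c(\ell)$ for all $i,\ell,x$.

The algorithm OPT_MP_UMMF of [1], with demand bounds and any tie-breaking, is a controller. Every controller has share 1. If routings are cycle-free, the share is $\gamma$ whenever all demands are at most $\gamma\min_\ell c(\ell)$.

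### B. Traffic

Time is divided into slots $t\in\mathbb Z$ of any fixed length. The random state of $C_i$ in slot $t$ is $X_i(t)$, and the vector $X(t)$ is a *snapshot*. States do not depend on earlier allocations.

***Definition** 3 (Traffic classes):* Traffic is *independent stationary* if the $n$ processes $X_i(\cdot)$ are mutually independent and each is stationary. It is *memoryless* if, in addition, each process is i.i.d. in time.

Different commodities may have different laws. Stationarity permits long-range dependence, as well as periodic behavior with a random phase. Our capacity bound needs only the following weaker condition.

***Definition** 4 (Steady traffic):* For a slot $t$ and $\sigma\in\{1,2\}^n$, let $P_\sigma$ be the joint probability mass function of the $n$ pairs $(X_j(t-\sigma_j),X_j(t-\sigma_j+1))$. Traffic is *$\Lambda$-steady*, for $\Lambda\ge1$, if for every $t$ we have $P_\sigma\le\Lambda P_{\sigma'}$ whenever $\sigma'$ is obtained from $\sigma$ by changing one entry from 1 to 2.

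Independent stationary traffic is 1-steady, because $P_\sigma$ does not depend on $\sigma$. More generally, suppose the commodities are independent given a hidden common process. If the conditional probability of each pair of consecutive states of a commodity grows by a factor of at most $\Lambda$ per slot, the traffic is $\Lambda$-steady.

### C. Two Standard Inequalities

If $S$ is a sum of independent $[0,1]$-valued variables, then for every real $s$,

$$\mathbb E e^{sS}\le\exp\big((e^s-1)\,\mathbb ES\big).\tag{1}$$

For arbitrary random variables $S_1,\dots,S_M$ and $s>0$,

$$\mathbb E\max_\ell S_\ell\le\frac1s\ln\sum_\ell\mathbb Ee^{sS_\ell}.\tag{2}$$

## IV. Fair Allocation from Stale Information

### A. Motivation

Suppose two identical commodities share a unit link, and each demands one unit with probability 1/2, independently in every slot. The fair rate of an active commodity is 1 or 1/2, depending on the other's present state. No history predicts this value. We can nevertheless ask that the rate have the correct distribution.

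An obvious attempt is to let $C_i$ use $A_i(X_i(t),X_{-i}(t-1))$. For independent stationary traffic this has the correct distribution, but it can overload the network badly.

To see this, take $n$ parallel unit links, numbered modulo $n$, and $n$ commodities of unit demand. Each commodity cycles through $n$ utility functions. Its state is thus a residue $x_j$ that increases by one per slot, starting from an independent uniform phase. Let the controller send $C_i$ over link $\sum_j jx_j-i$. This gives each commodity its own link, so it is fair. Under the obvious attempt, $C_i$ selects link

$$\Big(\sum_j jX_j(t-1)+i\Big)-i=\sum_j jX_j(t-1).$$

All commodities choose the same link, in every slot.

This example exploits tie-breaking, but Theorem 6 gives one in which the fair rates and routes are unique. Our remedy is to give different commodities differently dated views of the network.

### B. Definitions

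***Definition** 5 (Local scheme):* In a local scheme with $T$ snapshots, $C_i$ chooses its rate and routing in slot $t$ from $X_i(t)$, the snapshots $X(t-1),\dots,X(t-T)$, and a random seed. The seed is independent of the traffic and may be shared. The scheme knows the network, the state sets and $A$, but not the traffic law.

***Definition** 6 (Exactness):* A local scheme is *exact* for a traffic law if, for each $i$, the sequence of states, rates and routings of $C_i$ has the same law as $(X_i(t),A_i(X(t)))_{t\in\mathbb Z}$.

***Definition** 7 (Utilization):* $U_\ell(t)$ is the traffic sent over $\ell$ in slot $t$, divided by $c(\ell)$. The *peak utilization* is $U(t)=\max_\ell U_\ell(t)$.

If the installed capacities are $\kappa c$, then all chosen rates are delivered in every slot with $U(t)\le\kappa$. We call $\kappa-1$ the *margin*.

TABLE I. Variables used in the algorithms.

| Variable | Meaning |
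|---|---|
| $\gamma$ | share of the controller |
| $u$ | $\gamma\ln M$ |
| $T$ | number of snapshots |
| $\tau_{ij}$ | lag with which $C_i$ sees $C_j$ |
| $V^i(t)$ | view of $C_i$ in slot $t$ |

## V. Exact Local Multi-Path Utility Max-Min

### A. LAG_MP_UMMF

**Step 1:** Once, at the start, draw independent uniform lags $\tau_{ij}\in\{1,2\}$ for all ordered pairs $i\ne j$.

**Step 2:** In slot $t$, commodity $C_i$ forms the view

$$V^i_i(t)=X_i(t),\qquad V^i_j(t)=X_j(t-\tau_{ij})\quad(j\ne i).$$

**Step 3:** Commodity $C_i$ uses the rate and routing $A_i(V^i(t))$.

Each commodity makes one call to the solver per slot. If it has few possible states, it can tabulate the answers before learning its current state.

*Theorem 1:* For every fixed choice of lags, LAG_MP_UMMF is exact for all independent stationary traffic.

*Proof:* The process $V^i(\cdot)$ is obtained from $X(\cdot)$ by shifting each coordinate by a fixed time. Each shift preserves the law of that coordinate, and the coordinates remain independent. Hence $V^i(\cdot)$ has the law of $X(\cdot)$. Now apply the map $x\mapsto(x_i,A_i(x))$ in every slot. ∎

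The main task is to show that $n$ pieces, taken from $n$ different solutions, fit together. The following lemma does this with no continuity or monotonicity assumption on the controller.

*Lemma 1:* Let the traffic be $\Lambda$-steady, and let $B,L>0$. Let $a_1,\dots,a_n$ be $[0,1]$-valued functions of the state vector with $\sum_i a_i(x)\le B$ for all $x$. Put

$$S=\sum_i a_i(V^i(t)),\qquad Q=\Lambda^2\big(B+6\sqrt{BL}+4L\big).$$

Then $\mathbb Ee^{sS}\le e^{sQ-L}$ for some $s>0$ depending only on $B,L,\Lambda$. In particular, $\Pr[S>Q]\le e^{-L}$.

*Proof:* The idea is to draw one more randomly dated view and condition on it, together with the state that follows each of its entries. The dates then remain uncertain. Each following state is about as likely to be a past state, which the controller has accounted for, as a present one. The full proof is in the appendix. ∎

*Theorem 2:* Let the controller have share $\gamma$ and let the traffic be $\Lambda$-steady. For every slot $t$ and $0<\delta<1$, with $L=\ln(M/\delta)$, LAG_MP_UMMF satisfies

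$$\Pr\Big[U(t)>\Lambda^2\big(1+6\sqrt{\gamma L}+4\gamma L\big)\Big]\le\delta,$$

$$\mathbb EU(t)\le\Lambda^2\big(1+6\sqrt u+4u\big).$$

Probability and expectation are over the traffic and the lags. For independent stationary traffic, $\Lambda=1$.

*Proof:* For a link $\ell$, set

$$a_i(x)=\frac{A_{i\ell}(x)}{\gamma c(\ell)},\qquad B=\frac1\gamma.\tag{3}$$

The share bound gives $a_i\le1$, and feasibility gives $\sum_ia_i\le B$. Also $U_\ell(t)=\gamma S$. The first claim follows from Lemma 1 and a union bound over the links. The second follows from Lemma 1 with $L=\ln M$ and from (2). ∎

Theorem 1 concerns one commodity at a time. Max-min fairness also concerns the sorted vector of all utilities in a single slot, and Lemma 1 controls this as well. For a level $v$, let $N_v(x)$ count the commodities to which the controller gives utility below $v$ at $x$. Let $\widehat N_v$ be the corresponding count under LAG_MP_UMMF in slot $t$.

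*Theorem 3:* For independent stationary traffic and all $K,L>0$,

$$\Pr\big[\widehat N_v>K+6\sqrt{KL}+4L\big]\le e^{-L}+n\Pr[N_v(X(t))>K].$$

*Proof:* Let $a_i(x)$ be the indicator that $\phi_i(r_i(x))<v$ and $N_v(x)\le K$. Then $\sum_ia_i\le K$. We have $\widehat N_v=S$ unless $N_v(V^i(t))>K$ for some $i$. Each view has the law of $X(t)$, so Lemma 1 and a union bound give the claim. ∎

### B. T-LAG_MP_UMMF

With $T\ge2$ snapshots, we change Step 1 so that the lags are uniform on $\{1,\dots,T\}$. Theorem 1 holds with the same proof. For memoryless traffic, the longer history reduces the margin.

*Theorem 4:* Let the controller have share $\gamma$ and let the traffic be memoryless. For every $0<w<T-1$, T-LAG_MP_UMMF satisfies

$$\mathbb EU(t)\le\frac1{\ln(1+w)}\left(u+w+\frac{w^2}{2(T-1-w)}\right).\tag{4}$$

Consequently:

1. $\mathbb EU(t)\le1+4\sqrt u$ if $u\le1$.
2. $\mathbb EU(t)\le 8u/\ln(1+\min\{T,u\})$ if $u\ge1$.
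3. $\mathbb EU(t)\le1+\sqrt{2uT/(T-1)}+O(u)$ as $u\to0$.

*Proof:* Take $t=0$, fix a link, and define $a_i$ and $B$ by (3). Let $S=\sum_ia_i(V^i(0))$, and let $H$ denote the $T$ past snapshots.

Draw an independent uniform $\sigma\in\{1,\dots,T\}^n$ and put $W_j=X_j(-\sigma_j)$. Let $b_i$ be the average of $a_i(\xi,W_{-i})$ over a fresh state $\xi$ of $C_i$, and let $G=\mathbb E[\sum_ib_i\mid H]$. Given $H$, the terms of $S$ are independent and their means sum to $G$. By (1),

$$\mathbb E(1+w)^S\le\mathbb Ee^{wG}.$$

Now consider the entries of $H$ that $W$ does not use, and define

$$D=\sum_i\ \sum_{k\le T,\ k\ne\sigma_i}a_i(X_i(-k),W_{-i}).$$

Given $(\sigma,W)$, these $n(T-1)$ entries are independent and have their original laws. Choose $\beta>0$ with $(T-1)(1-e^{-\beta})=w$. Applying (1) conditionally, with $s=-\beta$, gives

$$\mathbb E\exp\Big(w\sum_ib_i-\beta D\Big)\le1.\tag{5}$$

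Since $\sigma_i$ is independent of $(H,W_{-i})$,

$$\mathbb E[D\mid H]=\frac{T-1}{T}\sum_i\sum_{k=1}^T\mathbb E[a_i(X_i(-k),W_{-i})\mid H]=(T-1)\,\mathbb E\Big[\sum_ia_i(W)\,\Big|\,H\Big].$$

This is at most $(T-1)B$. Jensen's inequality, applied to (5) conditionally on $H$, therefore yields

$$\mathbb Ee^{wG}\le e^{\beta(T-1)B}=\Big(1-\frac w{T-1}\Big)^{-(T-1)B}.$$

Inequality (4) follows from (2) and from $-\ln(1-y)\le y+y^2/(2(1-y))$.

For claims 1 and 3, use $1/\ln(1+w)\le1/w+1/2$ with $w=\sqrt u/2$ and $w=\sqrt{2u(T-1)/T}$, respectively. For claim 2, take $w=\frac12\min\{T-1,u\}$. The parenthesis in (4) is then at most $2u$, and concavity gives $\ln(1+w)\ge\frac14\ln(1+\min\{T,u\})$. ∎

Theorems 1–4 use only the feasibility and the share of $A$. They therefore hold equally for approximate solvers, single-path routings and other fairness criteria.

## VI. Evaluation

Our evaluation is analytical. We first return to the application of [1], and then compare our algorithms with all local schemes.

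### A. Statistical Traffic Engineering

In [1], endpoints are fixed and the utility of $C_i$ is its historical demand distribution function $F_i$, which we take to be continuous and strictly increasing. A static allocation $r^0$ is chosen with $F_i(r^0_i)\ge\mu$ for all $i$, where $\mu$ is as large as possible.

To apply our algorithms, let the state of $C_i$ be its current demand $d_i$, with utility $F_i$ on $[0,d_i]$. For independent stationary demands, Theorem 1 gives every commodity the acceptance probability $\Pr[r_i=d_i]$ and the expected excess demand $\mathbb E[d_i-r_i]$ of the instantaneous controller.

The static guarantee is retained at the level of allocated rates: every demand with $F_i(d_i)\le\mu$ is granted in full, in any view. Indeed, if $r_i<d_i$, then each commodity $k$ with utility at most $F_i(r_i)$ has $r_k\le r_k^0$. Dropping the remaining commodities would let $C_i$ rise to $d_i\le r^0_i$, contrary to fairness.

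The gain over a static allocation can be arbitrarily large, provided that links can be shared rather than reserved. Let $B=1/\gamma$ be an integer. Put $k\ge B$ identical memoryless commodities on a unit link, each demanding $\gamma$ with probability $B/k$ and idle otherwise. The number $N$ of active commodities has mean $B$ and variance at most $B$. Hence

$$\mathbb E(B-N)^+\le\tfrac12\sqrt B,\qquad \mathbb E\min\{\gamma N,1\}\ge1-\tfrac12\sqrt\gamma.\tag{6}$$

The mean offered load is 1. Static reservations carry at most $B/k$ of it, which tends to zero as $k$ grows. LAG_MP_UMMF allocates $\mathbb E\min\{\gamma N,1\}$ on average. Integrating the tail bound of Lemma 1 shows that its mean overflow is at most $6\sqrt\gamma+4\gamma$. It thus carries at least $1-11\sqrt\gamma$ with no margin at all.

### B. Setup

Our lower bounds need only a weak form of exactness. Call a local scheme *rate-exact* if, for all memoryless traffic and all $i$ and $t$, the state and rate of $C_i$ in slot $t$ have the joint law of $(X_i(t),r_i(X(t)))$. Such a scheme may choose any routes.

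*Lemma 2:* Suppose $r_i(x)$ depends only on $x_i$ and on the states of a set $I$ of other commodities. If each member of $I$ has a single state throughout the $T$ snapshots, then a rate-exact scheme almost surely gives $C_i$ the fair rate for those states and its own current state.

*Proof:* Consider memoryless traffic in which the members of $I$ always have the observed states, and every other commodity has a law of full support. The controller's rate for $C_i$ is then a function of $X_i(t)$. Rate-exactness forces the scheme to use this function with probability one. The observed input has positive probability under this traffic, and the seed is independent of it. The conclusion therefore holds on that input for almost every seed. ∎

### C. Comparison with All Local Schemes

*1) Two or More Snapshots:* Let $h(x)=(1+x)\ln(1+x)-x$ for $x\ge0$.

*Theorem 5:* Let $B=1/\gamma$ be an integer and let $T\ge1$. For each bound below, there are commodities with fixed endpoints on $M$ disjoint links, a controller of share $\gamma$, and memoryless traffic for which every rate-exact scheme with $T$ snapshots satisfies that bound:

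$$\mathbb EU(t)\ge1+\big(1-\tfrac12\sqrt\gamma-o(1)\big)h^{-1}(u),\tag{7}$$

$$\mathbb EU(t)\ge(1-1/e)\,\gamma\left\lfloor\frac{\ln M}{\ln(e(T+1))}\right\rfloor.\tag{8}$$

The $o(1)$ term vanishes as $M\to\infty$, uniformly in $\gamma$ and $T$. Bound (7) holds even if the scheme knows the traffic law.

*Proof:* Each link has capacity 1 and its own $k$ commodities. A commodity is either idle, or active with demand $\gamma$ and utility $r/\gamma$. If $N_\ell$ commodities are active on $\ell$, each has fair rate $\min\{\gamma,1/N_\ell\}$.

For (8), let $k$ be the integer part appearing there, and let the activity probability be $p=1/(T+1)$. On a given link, all $k$ commodities are idle in the snapshots and active now with probability

$$\big(p(1-p)^T\big)^k\ge(e(T+1))^{-k}\ge1/M.$$

By Lemma 2, each then sends at rate $\gamma$. This happens on some link with probability at least $1-1/e$.

For (7), let $k$ be large and let the activity probability be $B/k$. Let $\rho_i$ be the rate that $C_i$ would choose if it were active in slot $t$. The vector $\rho$ depends only on the history and the seed, so it is independent of $X(t)$. Rate-exactness and the symmetry of the fair rates give $\mathbb E\rho_i=\gamma\,\mathbb E\min\{\gamma N_1,1\}$. Conditioning on $X(t)$, Jensen's inequality and (6) yield

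$$\mathbb EU(t)\ge\big(1-\tfrac12\sqrt\gamma\big)\,\gamma\,\mathbb E\max_\ell N_\ell.$$

For an integer $j\ge0$, let $\pi$ be the probability that $\max_\ell N_\ell\ge B+j$. Since

$$\max_\ell N_\ell\ge B-(B-N_1)^++j\cdot\mathbf 1[\max_\ell N_\ell\ge B+j],$$

a second use of (6) gives

$$\mathbb EU(t)\ge1-\sqrt\gamma+\big(1-\tfrac12\sqrt\gamma\big)\gamma j\pi.\tag{9}$$

Put $x=h^{-1}(\gamma(\ln M-\ln\ln M))$, $m=\lceil\sqrt B\rceil$ and $j=\lfloor Bx\rfloor-m$. Because $h(x)\le x^2/2$, we have $\sqrt\gamma=o(x)$. Hence $\gamma j\ge x-3\sqrt\gamma=(1-o(1))x$, and $j\ge0$ for large $M$.

Let $Z$ be Poisson with mean $B$. Stirling's bound gives $\Pr[Z=B]\ge1/(e\sqrt B)$. For $0\le l\le Bx$,

$$\Pr[Z=B+l]=\Pr[Z=B]\prod_{q=1}^{l}\Big(1+\frac qB\Big)^{-1}.$$

When $l\le Bx-1$, the logarithm of the product is at least $-\int_0^{Bx}\ln(1+q/B)\,dq=-Bh(x)$. Summing over $j\le l<j+m$ gives $\Pr[Z\ge B+j]\ge(\ln M)/(eM)$.

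For large $k$, the corresponding probability for $N_\ell$ is at least $(\ln M)/(3M)$. Hence $\pi\ge1-M^{-1/3}$. Finally, $x\ge(1-o(1))h^{-1}(u)$ by concavity of $h^{-1}$. Substituting into (9) proves (7). ∎

These bounds match Theorem 4 for large $M$:

- For $u\le1$, use (7) and $h^{-1}(u)\ge\sqrt{2u}$.
- For $1\le u\le T$, use (7) and $h^{-1}(u)\ge u/(2\ln(1+u))$, which follows from $h(x)\le x\ln(1+x)$.
- For $2\le T<u$, use (8). Here $T<\ln M$, so rounding down loses at most a factor of 2.

This proves the orders stated in Section I. Taking $T=2$ shows that the margin $O(\sqrt u+u)$ of Theorem 2 is optimal for $\Lambda=1$. As $M\to\infty$ and $u\to0$, the optimal margin for memoryless traffic lies between $(1-o(1))\sqrt{2u}$ and $(1+o(1))\sqrt{2uT/(T-1)}$.

*2) One Snapshot:* With a single snapshot, logarithmic growth in $M$ becomes polynomial.

*Theorem 6:* Let $B=1/\gamma$ be an integer. For infinitely many $M$, there are a network with $M$ links, a controller of share $\gamma$, and memoryless traffic for which every rate-exact scheme with one snapshot has

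$$\Pr\big[U(t)\ge\gamma M^{1/3}/13\big]\ge1/3.$$

The fair rates and routes are unique. Some commodities have different endpoints in their two states.

*Proof:* Fix $k\ge24$. We build a gadget with a link $v_0\to v_1$ of integer capacity $c$, to be chosen below. For $1\le i\le k$, it has a path $v_1\to p_i\to q_i\to v_2$ of unit links. It also has a unit link $v_2\to v_3$. There are two kinds of commodities.

- For $1\le i\le k$, commodity $C_i$ is with equal probability a *probe* from $v_0$ to $v_1$ with demand $i$, or a *sender* from $p_i$ to $v_3$ with demand 1.
- For $1\le i\le k$, *meter* $i$ always demands 1 from $v_0$ to $q_i$.

Every commodity has a unique path in each state. Give the utilities disjoint ranges, increasing in this order: probes, meters $1,\dots,k$, senders $1,\dots,k$. By Definition 1, the fair allocation serves the commodities greedily in this order.

Let $J$ be the set of probes in the snapshot, and suppose $\sum_{j\in J}j=c+1$. Change one $i\in J$ into a sender. The remaining probes leave $i-1$ units on $v_0\to v_1$, so exactly meters $1,\dots,i-1$ are served. They block every sender with index below $i$. Thus $C_i$ has fair rate 1. By Lemma 2 with $T=1$, every member of $J$ that is now a sender sends one unit over $v_2\to v_3$.

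The number of commodities that change from probe to sender is binomial with parameters $k$ and $1/4$. By Chebyshev's inequality, it is at least $k/8$ with probability at least $1/2$. On this event, $\sum_{j\in J}j$ is an integer between 2 and $k^2$. We can therefore choose $c\ge1$ so that, with probability at least $1/(2k^2)$, the event occurs and the sum equals $c+1$.

To obtain share $\gamma$, add $B-1$ units of capacity to each unit link and $kB$ units to $v_0\to v_1$. For every added unit, add a constant unit-demand commodity between the ends of that link, placed at the front of the order. These commodities absorb exactly the added capacity, so the other fair rates are unchanged.

Finally, take $k^2$ disjoint independent copies. Then $M=k^2(3k+2)\le4k^3$. With probability at least $1-e^{-1/2}>1/3$, some link of capacity $B$ carries at least $k/8\ge M^{1/3}/13$ units. ∎

## VII. Conclusion

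For independent stationary flows, two stale snapshots give each flow exactly the service distribution of an instantaneous multi-path utility max-min controller. The required margin is $O(\sqrt{\gamma\ln M}+\gamma\ln M)$, which is optimal in the worst case for large $M$ and integer $1/\gamma$. When endpoints may change, one snapshot is not enough. We leave open whether one snapshot can reproduce the fair rates with a logarithmic margin when all endpoints are fixed, and whether the gain from longer histories extends beyond memoryless traffic.

## Appendix

*Proof of Lemma 1:* Take $t=0$, and let $X$ denote the whole traffic process. Draw a uniform $\sigma\in\{1,2\}^n$, independent of everything else, and define

$$W_j=X_j(-\sigma_j),\qquad W_j^+=X_j(1-\sigma_j),$$

$$g_i=a_i(W),\qquad g_i^+=a_i(W_i^+,W_{-i}).$$

For $k\in\{0,1\}$, let

$$G_k=\sum_i\mathbb E\big[a_i(X_i(-k),W_{-i})\mid X\big].$$

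Given $X$, the terms of $S$ depend on disjoint sets of lags, so they are independent. Their means sum to $G_0$. By (1),

$$\mathbb Ee^{sS}\le\mathbb E\exp\big((e^s-1)G_0\big).\tag{10}$$

Fix $y\in(0,1)$, and put $\alpha=\ln(1+y/\Lambda)$ and $\beta=-\ln(1-y)$. Define

$$Y_i=\begin{cases}\alpha g_i^++\beta g_i&\text{if }\sigma_i=1,\\-\beta g_i^+&\text{if }\sigma_i=2,\end{cases}\qquad Y=\sum_iY_i.$$

We examine $Y$ under two different conditionings.

First, condition on $X$. If $\sigma_i=1$, then $W_i=X_i(-1)$ and $W_i^+=X_i(0)$. If $\sigma_i=2$, then $W_i^+=X_i(-1)$. Since $\sigma_i$ is independent of $(X,W_{-i})$,

$$\mathbb E[Y\mid X]=\tfrac12(\alpha G_0+\beta G_1)-\tfrac12\beta G_1=\tfrac12\alpha G_0.$$

By Jensen's inequality,

$$\mathbb Ee^{\alpha G_0/2}\le\mathbb Ee^Y.\tag{11}$$

Second, condition on $(W,W^+)$. All $g_i$ and $g_i^+$ are now constants. By Bayes' rule, the conditional probability of $\sigma$ is proportional to $P_\sigma(W,W^+)$. Steadiness therefore gives

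$$\Pr[\sigma_i=1\mid W,W^+,\sigma_{-i}]\le p:=\frac{\Lambda}{1+\Lambda}.$$

By averaging, the same bound holds with $\sigma_1,\dots,\sigma_{i-1}$ in place of $\sigma_{-i}$. The value of $Y_i$ is at least as large for $\sigma_i=1$ as for $\sigma_i=2$. Hence

$$\mathbb E[e^{Y_i}\mid W,W^+,\sigma_1,\dots,\sigma_{i-1}]\le\Big[pe^{\alpha g_i^+}+(1-p)e^{-\beta g_i^+}\Big]+pe^{\alpha g_i^+}\big(e^{\beta g_i}-1\big).$$

The bracket is convex in $g_i^+$. It equals 1 at $g_i^+=0$, and also at $g_i^+=1$ because $p/\Lambda=1-p$. So it is at most 1. For the last term, we have

$$pe^{\alpha}=\frac{\Lambda+y}{1+\Lambda}\le\frac{\Lambda(1+y)}2,\qquad e^{\beta g_i}-1\le\frac{y}{1-y}\,g_i.$$

The conditional expectation is thus at most $1+\psi g_i\le e^{\psi g_i}$, where

$$\psi=\frac{\Lambda y(1+y)}{2(1-y)}.$$

Take expectations successively over $\sigma_n,\dots,\sigma_1$. Since $\sum_ig_i=\sum_ia_i(W)\le B$, we obtain

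$$\mathbb Ee^Y\le e^{\psi B}.\tag{12}$$

It remains to choose the parameters. Let $s=\ln(1+\alpha/2)$. Then (10)–(12) give $\mathbb Ee^{sS}\le e^{\psi B}$. For $x\ge0$ we have $\ln(1+x/\Lambda)\ge\ln(1+x)/\Lambda$ and $\ln(1+x)\ge2x/(2+x)$. Applying each twice gives

$$\frac\alpha2\ge\frac{y}{\Lambda(2+y)},\qquad s\ge\frac{2y}{\Lambda(4+3y)}.$$

Set $z=\sqrt{L/B}$ and $y=z/(1+z)$. Then

$$\frac{\psi B+L}{s}\le\Lambda^2\left[B\,\frac{(1+\frac74z)(1+2z)}{1+z}+L\Big(\frac2z+\frac72\Big)\right]\le\Lambda^2\Big[B+\tfrac{11}2\sqrt{BL}+\tfrac72L\Big]\le Q,$$

where the middle step uses $(1+\frac74z)(1+2z)\le(1+z)(1+\frac72z)$. Therefore $\mathbb Ee^{sS}\le e^{sQ-L}$, and the tail bound follows from Markov's inequality. ∎
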